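# Which Discrete Naive Bayes Models Are Described by a Single Polynomial System?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete Naive Bayes model is a finite union of solution sets of systems of polynomial equations and inequalities. We determine when one system is enough: exactly when there are at most two hidden classes or the model fills the probability simplex. Otherwise, with $s$ classes out of the $N$ that fill the simplex, the number of systems needed is at least exponential in $\min(s,N-s)$, even for strictly positive distributions. If the description may be wrong on a subset of lower dimension, generic identifiability restores a single system. For $n\ge5$ binary variables, we locate to within three values of $s$ the point where this weaker description also becomes impossible.

## 1 Introduction

A Naive Bayes model with $s$ hidden classes is the set of mixtures of $s$ product distributions. Like every discrete Bayesian network model with hidden variables, it is semi-algebraic (see [Geiger *et al.*, 2001]). It is therefore a finite union of *basic* sets, each of which is the solution set of one system of polynomial equations and inequalities.

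The difference between one system and several matters in statistics. Every condition of a single system holds on the whole model, so its violation refutes the model. Methods such as that of [Sturma *et al.*, 2024] are designed for hypotheses of this form. Moreover, the power function of a test is a polynomial, so a model that is not basic has no strictly unbiased test at any sample size (see [McCormack, 2025]).

For two classes, [Auvray *et al.*, 2006] propose a single system, which they derive by identifying the parameters. Later descriptions use unions: [Allman *et al.*, 2015] for two classes, [Kubjas *et al.*, 2015] for three classes and two variables, and [Seigal and Montúfar, 2018] for three classes and three binary variables. On the other hand, Proposition 3.7 of [Qi *et al.*, 2016] writes the model as a single system for every $s$, although its proof only shows that the model is closed and semi-algebraic. We know of no earlier lower bound on the number of systems.

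We ask how far the form of description of [Auvray *et al.*, 2006] extends, and we answer for all numbers of classes, variables and values. Section 2 sets up the question. Section 3 shows that their system has solutions outside the model, and repairs it. Section 4 gives a method for proving lower bounds, and section 5 uses it to classify the basic models. Section 6 treats descriptions that are only generically correct, and section 7 concludes. Two lemmas are proved in the appendix.

## 2 Discrete Naive Bayes models and their descriptions

Consider $n\ge2$ random variables with $2\le d_1\le\dots\le d_n$ values. Their joint configurations are called *cells*. Two cells are *adjacent* if they differ in exactly one coordinate. A *table* is a real function on the cells, and $\Delta$ is the simplex of probability distributions.

The nonnegative rank $\operatorname{rk}_+q$ of a nonnegative table $q$ is the least number of nonnegative product tables with sum $q$. The model with $s$ classes is

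$$NB_s=\Big\{\sum_{t=1}^s\omega_t\prod_{i=1}^n\theta_t(i)\Big\}=\{p\in\Delta:\operatorname{rk}_+p\le s\},\tag{1}$$

where $\omega$ and the $\theta_t(i)$ range over probability distributions. It is compact. Let

$$N=d_1\cdots d_{n-1}.\tag{2}$$

Conditioning on the first $n-1$ variables shows that $NB_N=\Delta$. No smaller number of classes fills the simplex (see [Sumi *et al.*, 2018]).

### 2.1 Counting systems

A *system* is a finite conjunction of conditions $P(p)=0$, $P(p)\ne0$, $P(p)\ge0$ or $P(p)>0$, with $P$ a real polynomial. The number and the degrees of the conditions are unrestricted. A list of systems *describes $NB_s$ on* $U\subseteq\Delta$ if the elements of $U$ that solve at least one of them are exactly those of $U\cap NB_s$.

We write $\tau(s)$ for the least number of systems describing $NB_s$ on $\Delta$, and $\tau_+(s)$ for the least number describing it on the strictly positive distributions. We write $\tau_{\rm gen}(s)$ for the least number describing it on some set $\{p\in\Delta:h(p)\ne0\}$, where the polynomial $h$ does not vanish identically on $NB_s$. Thus

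$$\tau(s)\ge\tau_+(s)\ge\tau_{\rm gen}(s)\ge1.\tag{3}$$

### 2.2 Illustration

Take three binary variables, and let $D_{i,j}$ be the determinant of the $2\times2$ slice where variable $i$ equals $j$. By Theorem 1.1 and Corollary 1.3 of [Seigal and Montúfar, 2018], $NB_3$ is the union of the six sets $\{D_{i,0}\ge0,\ D_{i,1}\ge0\}$ and $\{D_{i,0}\le0,\ D_{i,1}\le0\}$. These merge in pairs into

$$\{D_{i,0}D_{i,1}\ge0\},\qquad i=1,2,3.\tag{4}$$

Hence $\tau(3)\le3$, and a union in a known description need not be necessary. We will see that in this example three systems are needed.

## 3 A single system for $NB_2$

A *literal* $a$ is an event of the form "variable $i$ has value $i_0$". For a set $S$ of literals on distinct variables, let

$$g(S)=\mathbb E_p\prod_{a\in S}\big(\mathbf 1_a-p(a)\big).\tag{5}$$

This is the function $g$ of [Auvray *et al.*, 2006]. We have $g(\emptyset)=1$, $g(a)=0$ and

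$$p(S)=\sum_{T\subseteq S}g(T)\prod_{a\in S\setminus T}p(a).\tag{6}$$

Each condition below is imposed whenever all the values of $g$ in it are defined. Where $S$ occurs, $a$ and $b$ are distinct elements of $S$.

**Theorem 3.1** *A distribution $p$ belongs to $NB_2$ if and only if*

$$g(a,b)g(c,e)=g(a,c)g(b,e),\tag{7}$$
$$g(l,m)g(S)=g(a,l,m)g(S\setminus\{a\})+g(a,l)g(b,m)g(S\setminus\{a,b\}),\tag{8}$$
$$g(a,b)g(a,c)g(b,c)\ge0,\tag{9}$$
$$g(b,c)\big(g(a,b,c)+2p(a)g(b,c)\big)\ge0,\tag{10}$$
$$g(b,c)\big(p(a)^2g(b,c)+p(a)g(a,b,c)-g(a,b)g(a,c)\big)\ge0,\tag{11}$$
$$g(S)^2\le g(a,b)^2,\tag{12}$$
$$g(a,b)^2g(a,c)^2\le g(b,c)^2.\tag{13}$$

Conditions (7) to (11) and the plan of the proof come from Theorem 4.1 of [Auvray *et al.*, 2006]. That theorem is not correct as stated. The uniform distribution on $\{000,011,101,110\}$ has $g(a,b)=0$ for all pairs, so it satisfies all of its conditions, but it has nonnegative rank four. Inequalities (12) and (13) close the gap.

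Let us first prove necessity. Write $p\in NB_2$ with two positive weights. Let $Z$ be a function of the class with mean $0$, variance $1$ and values $z_1,z_2$. Then $z_1z_2=-1$. With $\kappa=z_1+z_2$, the moments of $Z$ satisfy

$$\mu_0=1,\qquad\mu_1=0,\qquad\mu_k=\kappa\mu_{k-1}+\mu_{k-2}.\tag{14}$$

For suitable numbers $x(a)$, we have

$$\theta_t(a)=p(a)+z_tx(a),\qquad g(S)=\mu_{|S|}\prod_{a\in S}x(a).\tag{15}$$

This gives (7) to (9). The left sides of (10) and (11) become

$$x(b)^2x(c)^2\big(\theta_1(a)+\theta_2(a)\big),\qquad x(b)^2x(c)^2\,\theta_1(a)\theta_2(a),\tag{16}$$

which are nonnegative. Finally, $|z_tx(a)|\le1$ for every literal. Hence $|g(S)|\le\sum_t\omega_tz_t^2|x(a)x(b)|=|g(a,b)|$ and $x(a)^2\le1$, which give (12) and (13).

Conversely, let $p$ satisfy the system. Call a literal $a$ *active* if $g(a,b)\ne0$ for some $b$, and call a variable active if one of its literals is.

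### 3.1 At most two active variables

Suppose that all variables other than $i$ and $j$ are inactive. By (12), $g(S)=0$ whenever $S$ contains an inactive literal. By (6), $p$ is then the product of its marginal on $\{i,j\}$ and of the marginals of the other variables.

By (7), the matrix $(g(a,b))$ with $a$ on $i$ and $b$ on $j$ has rank at most one. The marginal on $\{i,j\}$ therefore has rank at most two. A nonnegative matrix of rank at most two has nonnegative rank at most two (see [Cohen and Rothblum, 1993]). Hence $p\in NB_2$.

### 3.2 At least three active variables

Let us show that $g(a,b)\ne0$ for active literals $a,b$ on different variables. Choose $a',b'$ with $g(a,a')g(b,b')\ne0$. If $a'$ and $b'$ are on different variables, this product equals $g(a,b)g(a',b')$ by (7). Otherwise it equals $g(a,b')g(a',b)$. Then $g(a',a)g(a',b)\ne0$, and (13) applies.

Fix a set $H$ of three active literals on distinct variables. By (9), there are nonzero reals $x(l)$, $l\in H$, with $g(l,m)=x(l)x(m)$ for distinct $l,m\in H$. For any literal $a$, put $x(a)=g(a,l)/x(l)$, where $l\in H$ is not on the variable of $a$. By (7), this does not depend on $l$. The identity $g(a,b)g(l,m)=g(a,l)g(b,m)$ then gives $g(a,b)=x(a)x(b)$ for all pairs.

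For each $a$, choose distinct $l,m\in H$ that are not on its variable, and put $y(a)=g(a,l,m)/g(l,m)$. After exchanging $l$ and $m$ if necessary, (8) gives

$$g(S)=y(a)g(S\setminus\{a\})+x(a)x(b)g(S\setminus\{a,b\}).\tag{17}$$

In particular, $g(a,b,c)=y(a)x(b)x(c)$. The left side is symmetric. Applying this first to $H$ and then to $\{a,l,m\}$, we get $y(a)=\kappa x(a)$ for a constant $\kappa$. By induction, $g$ has the form (15), with $\mu_k$ given by (14).

Let $z_1>0>z_2$ be the roots of $z^2=\kappa z+1$, and give them the weights $\omega_1,\omega_2$ that make the mean zero. Define $\theta_t$ by (15). Since $x$ sums to zero over the literals of a variable, $\theta_t$ sums to one. By (10), (11) and (16) with $b,c\in H$, the numbers $\theta_1(a)$ and $\theta_2(a)$ have nonnegative sum and product, so they are nonnegative. The resulting mixture has the same $p(a)$ and $g(S)$ as $p$, and it equals $p$ by (6). ■

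## 4 Sign patterns

Our lower bounds use small families of tables on which membership in the model is a Boolean function of signs.

Let $F\subseteq\{\pm1\}^m$. A *probe of type $F$* for $NB_s$ is a table $q(u)$, polynomial in $u\in\mathbb R^m$, with the following property. For all $u$ near $0$ with no zero coordinate, $q(u)$ is nonnegative and nonzero, and

$$\operatorname{rk}_+q(u)\le s\iff\operatorname{sgn}u\in F.\tag{18}$$

A *smoothing* of the probe is a polynomial table $q(u,\varepsilon)$ with $q(u,0)=q(u)$. For those $u$ and all $\varepsilon>0$, we require it to be strictly positive, and to have nonnegative rank at most $s$ when $\operatorname{sgn}u\in F$. Every probe has the smoothings

$$q(u,\varepsilon)=\Big(\bigotimes_i(I+\varepsilon B_i)\Big)q(u),\tag{19}$$

where $B_i$ is any $d_i\times d_i$ matrix with positive entries.

The next lemma is a concrete form of the method of fans in real algebraic geometry (see [Andradas *et al.*, 1996]). A direct proof is in the appendix.

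**Lemma 4.1** *Let $q(u,\varepsilon)$ be a smoothing of a probe of type $F$. Let $h$ be a homogeneous polynomial such that $h(q(u,\varepsilon))$ is not the zero polynomial. If $t$ systems describe $NB_s$ on the strictly positive distributions with $h\ne0$, then $F$ is a union of at most $t$ cosets of subgroups of $\{\pm1\}^m$.*

Let $G_M=\{\pm1\}^M\setminus\{(-1,\dots,-1)\}$.

**Corollary 4.2** *In lemma 4.1, $t\ge M$ if $F=G_M$, and $t\ge(3/2)^k$ if $F=(G_2)^k$.*

The first bound is the binary case of [Jamison, 1977]. Translate $G_M$ so that the missing point is the identity. Each coset avoiding the identity lies in a set $\{\chi=-1\}$ with $\chi$ a character. Fewer than $M$ characters have a nontrivial common kernel, which is left uncovered.

For the second bound, a coset contained in $(G_2)^k$ projects in each factor onto a coset contained in a set of three elements. It thus has at most $2^k$ of the $3^k$ elements. ■

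Taking $h=1$, a probe of either type gives a lower bound on $\tau_+(s)$.

## 5 The basic Naive Bayes models

**Theorem 5.1** *$NB_s$ is the solution set in $\Delta$ of a single system if and only if $s\le2$ or $s\ge N$. For $3\le s<N$, we have*

$$\tau(s)\ge\tau_+(s)\ge(3/2)^{\min(s,\,N-s)/23}.\tag{20}$$

*Moreover, $\tau_+(3)\ge\lfloor d_{n-1}/3\rfloor$, and $\tau(3)=\tau_+(3)=3$ for three binary variables.*

In particular, the conjunctive form in Proposition 3.7 of [Qi *et al.*, 2016] fails whenever $3\le s<N$. The constant $23$ is not optimized.

The model $NB_1$ is given by $g(S)=0$ for all $S\ne\emptyset$, the model $NB_2$ by theorem 3.1, and $NB_s=\Delta$ for $s\ge N$. Suppose now that $3\le s<N$, and put

$$k=\lceil\min(s,N-s)/23\rceil.\tag{21}$$

To prove (20), we construct a probe of type $(G_2)^k$.

### 5.1 $n\ge3$

Let $d=d_{n-1}$. For $i<n$, identify the values of variable $i$ with $0,\dots,d_i-1$ in $\mathbb Z_d$. Identify $d$ values of the last variable with $\mathbb Z_d$, and let the probe vanish on its other values. The set

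$$C=\{x:x_1+\dots+x_n=0\text{ in }\mathbb Z_d\}\tag{22}$$

has $N$ cells, no two of them adjacent. Such codes are used in [Montúfar, 2013] to bound numbers of mixture components.

A *block* is a set of cells obtained from a cell of $C$ by the following displacements of the last three coordinates. It carries weights that depend on two parameters $u,v$.

| Role | Displacement | Weight |
|---|---|---|
| centre $c_0$ | $(0,0,0)$ | $1$ |
| anchor $c_1$ | $(1,-1,0)$ | $1-u$ |
| anchor $c_2$ | $(1,0,-1)$ | $1-v$ |
| anchor $c_3$ | $(0,-1,1)$ | $2$ |
| anchor $c_4$ | $(0,1,-1)$ | $2$ |
| link $l_0$ | $(1,0,0)$ | $1$ |
| link $l_1$ | $(0,-1,0)$ | $1$ |
| link $l_2$ | $(0,0,-1)$ | $1$ |

If $d=2$, then $c_3=c_4$ is a single cell of weight $2$. The number $\gamma$ of anchors is thus $3$ if $d=2$ and $4$ otherwise. The centre and the anchors are in $C$, and the links have coordinate sum $\pm1$. Along the last three coordinates, the neighbours of the links in $C$ are

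$$l_0:\ c_0,c_1,c_2;\qquad l_1:\ c_0,c_1,c_3;\qquad l_2:\ c_0,c_2,c_4.\tag{23}$$

**Lemma 5.2** *There are at least $N/45$ disjoint blocks such that a link adjacent to a centre or an anchor always belongs to the same block as that cell.*

Write a cell as $(y,a,b,c)$, where $y$ lists the first $n-3$ coordinates. The set $E=\{0,2,\dots,2\lfloor d/2\rfloor-2\}$ contains at least a third of $\mathbb Z_d$, and no two of its elements differ by $\pm1$. By averaging, some translate of $E$ contains the coordinate sums of at least a third of the $y$. For each of these $y$, take the centres with

$$a\in\{0,2,\dots,2\lfloor d_{n-2}/2\rfloor-2\},\qquad b\in\{1,4,\dots,3\lfloor d/3\rfloor-2\},$$

using $b=1$ if $d=2$. This gives at least $\frac13\cdot\frac13\cdot\frac15N$ blocks.

Distinct blocks with the same $y$ project into disjoint sets $\{a,a+1\}\times\{b-1,b,b+1\}$, so the blocks are disjoint. Adjacency along the last three coordinates is settled by (23). Adjacency along another coordinate would give two selected $y$ whose sums differ by $\pm1$, which is impossible. ■

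Suppose that

$$1\le k\le\lceil N/45\rceil,\qquad\gamma k\le s,\qquad k\le N-s.\tag{24}$$

Choose $k$ of these blocks, each with its own two parameters. Choose $s-\gamma k$ cells of $C$ outside them, which is possible since $k\le N-s$. Call these cells *heavy* and give them weight $2s$. Let $q$ be the resulting table, with weight zero on all remaining cells.

**Lemma 5.3** *If all parameters are nonzero and lie in $(-1,1)$, then $\operatorname{rk}_+q\le s$ if and only if every block has $u>0$ or $v>0$. In that case, each block is a sum of $\gamma$ nonnegative product tables.*

Suppose that a block has $u>0$. The values $1,1,1-u,1-u$ on $c_0,l_0,l_1,c_1$ form a product table. What remains of the block is supported on the adjacent pairs $\{l_1,c_3\}$ and $\{l_2,c_2\}$ and, if $d\ge3$, on the cell $c_4$. This makes $\gamma$ product tables. The case $v>0$ is symmetric. Adding one term for each heavy cell proves sufficiency.

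Conversely, let $q$ be a sum of $s$ nonnegative product tables, which we call terms. The support of a term is a Cartesian product.

Suppose that a term is positive at a centre or anchor $x$ and at another cell $x'\in C$. These cells differ in at least two coordinates. Changing any one of them in $x$ to its value in $x'$ gives a cell of the support adjacent to $x$. By lemma 5.2, this cell is a link of the block of $x$. These links and $x$ determine $x'$. Note that $(1,-1,-1)$ never has sum zero, and that $(0,-1,-1)$ has sum zero only if $d=2$. Hence (23) leaves only the following possibilities, all within one block:

$$\{x,x'\}=\{c_0,c_1\},\quad\{c_0,c_2\},\quad\text{or, if }d=2,\quad\{c_0,c_3\}.\tag{25}$$

Assign to each anchor a term that is positive there, and to each heavy cell a term that is at least $2$ there. A term $R$ cannot be assigned to two heavy cells $x,x'$. Indeed, exchanging one coordinate in which they differ gives cells $o,o'\notin C$, and $R(x)R(x')=R(o)R(o')\le1$. By (25), all the assigned terms are therefore distinct. There are $s$ of them, so every term is assigned. By (25) again, each anchor receives its whole weight from its own term.

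Fix a block, and let $R_j$ be the term of $c_j$. Only $R_1$, $R_2$ and, if $d=2$, $R_3$ can be positive at $c_0$. Put

$$\xi=R_1(l_0),\qquad\eta=R_1(l_1),\qquad\zeta=R_2(l_2).$$

Since $R_1$ is a product table, $R_1(c_0)R_1(c_1)=R_1(l_0)R_1(l_1)$. The analogous identities hold for $R_2$ and, if $d=2$, for $R_3$. The links have weight $1$, so

$$1=q(c_0)\le\frac{\xi\eta}{1-u}+\frac{(1-\xi)\zeta}{1-v}+\frac{(1-\eta)(1-\zeta)}2.\tag{26}$$

The numerators are the probabilities of three disjoint events for independent coins with biases $\xi,\eta,\zeta$. Their sum is at most $1$. Hence $u$ and $v$ cannot both be negative. ■

For $s\ge4$, the value (21) satisfies (24), because $\min(s,N-s)\le N/2$ and $4\lceil s/23\rceil\le s$. For $s=3$, we keep only two values of each variable and apply the construction with $d=2$ and $k=1$. In both cases, $q$ is a probe of type $(G_2)^k$.

### 5.2 $n=2$

We use a standard fact (see [Mond *et al.*, 2003] and [Kubjas *et al.*, 2015]). Let $P\subseteq Q$ be convex polygons. Let $x_j$ be the vertices of $P$, and let $\ell_i\ge0$ be affine inequalities defining the edges of $Q$. Then the *slack matrix* $(\ell_i(x_j))$ has rank three, and it has nonnegative rank three if and only if some triangle $T$ satisfies $P\subseteq T\subseteq Q$.

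Centred rectangles in a square appear as an example in [Kubjas *et al.*, 2015]. We move the rectangle off centre. The following lemma is proved in the appendix.

**Lemma 5.4** *Let $Q=[0,1]^2$ and $P=[\alpha,1-\beta]\times[\frac13,\frac23]$, where*

$$\alpha=\frac14+\frac{3u-v}8,\qquad\beta=\frac14+\frac{3v-u}8.\tag{27}$$

*For small nonzero $u$ and $v$, there is a triangle between $P$ and $Q$ if and only if $u>0$ or $v>0$.*

Let $q$ be block diagonal, with $k$ of these $4\times4$ slack matrices, each with its own parameters, and $s-3k\ge0$ entries equal to $1$. It has size $s+k\le N=d_1$, and we pad it with zeros.

A nonnegative product table supported in the support of $q$ meets only one diagonal block. The nonnegative ranks of the blocks therefore add up. Each slack matrix has nonnegative rank at least three, so $q$ is a probe of type $(G_2)^k$. This completes the proof of (20).

### 5.3 $s=3$

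Let $M=\lfloor d_{n-1}/3\rfloor$. We may assume that $M\ge2$. The vertices of a regular $3M$-gon inscribed in the unit circle form $M$ equilateral triangles $T_1,\dots,T_M$. Their intersection $P$ is a regular $3M$-gon containing the centred disc of radius $1/2$.

Let $Q(u)$ be the convex hull of the triangles $(1+u_j)T_j$. For small $u$, it is a $3M$-gon containing $P$, and its edges have equations that are polynomial in $u$.

If $u_j>0$, then $P\subseteq T_j\subseteq Q(u)$. If all the $u_j$ are negative, a triangle between $P$ and $Q(u)$ could be enlarged to one with circumradius less than $1$ and inradius at least $1/2$. This contradicts Euler's inequality, by which the circumradius is at least twice the inradius.

Place the slack matrix on the last two variables and fix the others. This is a probe of type $G_M$, so $\tau_+(3)\ge M$.

Finally, for three binary variables, take one block and give $c_3$ the weight $1-w$. The three anchors now play symmetric roles, and (26) holds with last denominator $1-w$. This is a probe of type $G_3$. Together with (4), it gives $\tau(3)=\tau_+(3)=3$. Theorem 5.1 is proved. ■

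## 6 Generic descriptions

Our probes are special tables, so one may hope that a single system describes almost all of the model. Let $V$ be the complex Zariski closure of $NB_s$. Call $NB_s$ *generically identifiable* if a general point of $V$ has exactly one complex parameter vector in (1), up to a permutation of the classes. Let $r$ be the generic rank, that is, the least number such that the sums of $r$ product tables are Zariski dense among all tables.

**Theorem 6.1** *If $NB_s$ is generically identifiable, then $\tau_{\rm gen}(s)=1$. If $n\ge3$ and $r+\gamma-1\le s<N$, with $\gamma\in\{3,4\}$ as in section 5.1, then*

$$\tau_{\rm gen}(s)\ge(3/2)^{\min(s-r+1,\,N-s)/23}.\tag{28}$$

*If $n=2$ and $3\le s<N$, the lower bound (20) holds for $\tau_{\rm gen}(s)$.*

In the range of (28), the model has full dimension. A semi-algebraic null set lies in a hypersurface, so the bound applies to every description that is correct almost everywhere in $\Delta$.

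For $n\ge5$ binary variables, $r=\lceil2^n/(n+1)\rceil$ by [Catalisano *et al.*, 2011]. The model is generically identifiable for $s\le\lfloor2^n/(n+1)\rfloor-1$ by [Casarotti and Mella, 2023]. We obtain the following threshold.

**Corollary 6.2** *For $n\ge5$ binary variables,*

$$\tau_{\rm gen}(s)=1\quad\text{if }s\le\Big\lfloor\frac{2^n}{n+1}\Big\rfloor-1,\qquad\tau_{\rm gen}(s)>1\quad\text{if }\Big\lceil\frac{2^n}{n+1}\Big\rceil+2\le s<2^{n-1}.$$

*For $s=2^{n-2}$, both $\tau(s)$ and $\tau_{\rm gen}(s)$ are $2^{2^{\Theta(n)}}$.*

In the last statement, the lower bound is (28). For the upper bound, we use [Basu *et al.*, 1996]. Eliminating $K$ existential variables from a formula with $L$ free variables and $J$ polynomials of degree at most $\delta$ gives a union of $(J\delta)^{O(KL)}$ systems. For (1), all four quantities are $2^{O(n)}$.

Let us prove the three parts of the theorem.

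### 6.1 Generically identifiable models

The parametrization induces a birational map, defined over $\mathbb R$, from the parameter space modulo permutations to $V$. Hence every real polynomial in the parameters that is symmetric in the classes is a quotient of real polynomials in $p$. Consider the following finitely many symmetric conditions:

- The leading principal minors of $\big(\sum_t\omega_t^{\,j+l}\big)_{0\le j,l<s}$ are positive.
- The elementary symmetric functions of $\omega_1,\dots,\omega_s$ are nonnegative.
- For each literal $a$, those of $\theta_1(a),\dots,\theta_s(a)$ are nonnegative.

Express them in $p$, multiply by the squares of the denominators, and add real equations for $V$. This is one system.

Choose a real polynomial $h$, not identically zero on $V$, with the following property. At each $p\in V$ with $h(p)\ne0$, the parameters exist and are unique up to permutation, the weights are distinct, and the denominators do not vanish.

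If such a $p$ is real, complex conjugation permutes its classes. By Hermite's criterion, the first condition holds if and only if the weights are real. Since they are distinct, conjugation then fixes each class, and all the parameters are real. Real numbers are all nonnegative if and only if their elementary symmetric functions are. The system therefore describes $NB_s$ where $h\ne0$.

### 6.2 $n\ge3$ and $s\ge r+\gamma-1$

Take $k=\lceil\min(s-r+1,N-s)/23\rceil$. Then (24) holds, and $\gamma k\le s-r+1$. The probe of section 5.1 thus has at least $r-1$ heavy cells. Let $q'(u)$ be its part supported on the blocks, where $u$ now lists all $2k$ parameters.

Let $h$ be any nonzero homogeneous polynomial. For $d_i\times d_i$ matrices $A_i$ and vectors $b_{x,i}\in\mathbb R^{d_i}$, consider

$$h\Big(\big(\textstyle\bigotimes_iA_i\big)q'(u)+2s\sum_{x\text{ heavy}}\bigotimes_ib_{x,i}\Big).\tag{29}$$

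When each $A_i$ has equal columns, the first summand is an arbitrary product table. The argument of $h$ thus ranges over all sums of $r$ product tables, and (29) is a nonzero polynomial in $(u,A,b)$.

The probe corresponds to $A_i=I$ and to $b_{x,i}$ equal to the unit vector $e_{x_i}$. A nonzero polynomial does not vanish on an open set. Hence there are strictly positive $B_i$ and $b'_{x,i}$ such that (29) is a nonzero polynomial in $u$ at $A_i=I+B_i$ and $b_{x,i}=e_{x_i}+b'_{x,i}$.

Substitute $A_i=I+\varepsilon B_i$ and $b_{x,i}=e_{x_i}+\varepsilon b'_{x,i}$ in the argument of $h$. By the last sentence of lemma 5.3, this is a smoothing. The polynomial $h$ does not vanish identically on it, so corollary 4.2 gives (28).

### 6.3 $n=2$

Let $h$ be homogeneous and not identically zero on $NB_s$. The probe of section 5.2 has ordinary rank $s$, so $A_1q(0)A_2^{\mathsf T}$ ranges over all matrices of rank at most $s$. Hence $h(A_1q(0)A_2^{\mathsf T})\ne0$ for some $A_i=I+B_i$ with $B_i$ strictly positive. Corollary 4.2 applies to the smoothing (19). ■

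## 7 Conclusion

Once corrected, the single system of [Auvray *et al.*, 2006] has no counterpart for any model with three or more classes that does not fill the simplex. The number of systems needed is unbounded already for three classes, and it can be doubly exponential in the number of binary variables. Their method of imposing signs on symmetric functions of the identified parameters does extend, as a generic description, to all generically identifiable models.

Two questions remain open. First, corollary 6.2 leaves at most three values of $s$ undecided, and we do not know whether $\tau_{\rm gen}(s)=1$ is equivalent to generic identifiability for $3\le s<N$. Second, we do not know whether $\tau(s)$ stays bounded when $s\ge3$ is fixed and the number of binary variables grows.

## 8 Appendix

**Proof of lemma 4.1.** On $\Delta$, every polynomial agrees with a homogeneous one. We may thus assume that the polynomials in the systems are homogeneous, so that normalizing a table does not change their signs.

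Let $P$ be $h$ or one of these polynomials. If $P(q(u,\varepsilon))$ is not identically zero, write

$$P(q(u,\varepsilon))=\varepsilon^{e}\big(P_0(u)+\varepsilon P_1(u,\varepsilon)\big),\qquad P_0\ne0.\tag{30}$$

Choose positive integer weights $w_1,\dots,w_m$ such that the distinct monomials of each $P_0$ have distinct weighted degrees. Let $c_Pu^{\nu_P}$ be the term of $P_0$ of least weighted degree.

For $\sigma\in\{\pm1\}^m$, put $u_\sigma=(\sigma_j\delta^{w_j})_j$. Fix $\delta>0$ so small that all the $u_\sigma$ are in the range of the probe, and that $P_0(u_\sigma)$ has the sign of $c_P\sigma^{\nu_P}$ for all $P$ and $\sigma$.

Let $p_\sigma$ be the normalization of $q(u_\sigma,\varepsilon)$. For small $\varepsilon>0$, each $P(p_\sigma)$ has that same sign. In particular, $p_\sigma$ is strictly positive and $h(p_\sigma)\ne0$. If $\sigma\in F$, then $p_\sigma\in NB_s$ by the definition of a smoothing. If $\sigma\notin F$, then $p_\sigma\notin NB_s$ for small $\varepsilon$, because $NB_s$ is closed.

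Hence $F$ is the union over the systems of the sets $\{\sigma:p_\sigma\text{ solves the system}\}$. The sign of each $P(p_\sigma)$ is either always zero or, up to a constant factor, a character of $\sigma$. Each condition therefore defines the empty set or a coset, and so does each conjunction of conditions. ■

**Proof of lemma 5.4.** Note that $u=3\alpha+\beta-1$ and $v=\alpha+3\beta-1$. If $v>0$, then $\beta/(1-\alpha)>1/3$, so the triangle with vertices $(\alpha,0)$, $(\alpha,1)$ and $(1,\frac12)$ contains $P$. The case $u>0$ is symmetric.

Now let $u,v<0$, and suppose that $P\subseteq T\subseteq Q$ for a triangle $T$. Enlarge $T$ by pushing its vertices away from an interior point to the boundary of $Q$. If two vertices then lie on one side, replace them by the ends of that side. The three vertices can now be assigned to three different sides.

After a symmetry of the square, the vertices are $(x,0)$, $(0,\lambda)$ and $(1,\rho)$, and $P=[a,1-a']\times[b,1-b']$. Up to exchanging $\alpha$ and $\beta$, which exchanges $u$ and $v$, we have

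$$(a,a',b,b')=(\alpha,\beta,\tfrac13,\tfrac13)\quad\text{or}\quad(\tfrac13,\tfrac13,\alpha,\beta).\tag{31}$$

The upper vertices of $P$ lie below the upper edge of $T$, so

$$(1-a)\lambda+a\rho\ge1-b',\qquad a'\lambda+(1-a')\rho\ge1-b'.$$

Together with $\lambda,\rho\le1$, this places $(\lambda,\rho)$ in the quadrilateral with vertices $(1,1)$ and

$$(1-b',1-b'),\qquad\Big(1,\,1-\frac{b'}{1-a'}\Big),\qquad\Big(1-\frac{b'}{1-a},\,1\Big).\tag{32}$$

For small $u,v$, we have $\lambda,\rho>b$ on this quadrilateral. The section of $T$ at height $b$ runs from $x(1-b/\lambda)$ to $1-(1-x)(1-b/\rho)$, and it contains $[a,1-a']$. Adding the resulting bounds on $x$ and $1-x$ gives

$$\Phi(\lambda,\rho)=\frac{a\lambda}{\lambda-b}+\frac{a'\rho}{\rho-b}\ge1.\tag{33}$$

The function $\Phi$ is convex and decreasing in each argument. Hence it is at least $1$ at one of the points (32). Up to exchanging $\alpha$ and $\beta$, its values at these points in the two cases of (31) are

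$$
\begin{aligned}
2(\alpha+\beta)&=1+\frac{u+v}2,\\
\frac{3\alpha}2+\frac{\beta(2-3\beta)}{1-2\beta}&=1+\frac{u+9v}8+O(u^2+v^2),\\
\frac{2(1-\beta)}{3(1-\alpha-\beta)}&=1+\frac u{3(1-\alpha-\beta)},\\
\frac1{3(1-\alpha)}+\frac{2-3\beta}{3(2-2\alpha-3\beta)}&=1+\frac{18u+2v}{27}+O(u^2+v^2).
\end{aligned}
$$

For small negative $u$ and $v$, all four are less than $1$. This is a contradiction. ■

## References

[Allman *et al.*, 2015] Elizabeth S. Allman, John A. Rhodes, Bernd Sturmfels, and Piotr Zwiernik. Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473:37–53, 2015.

[Andradas *et al.*, 1996] Carlos Andradas, Ludwig Bröcker, and Jesús M. Ruiz. *Constructible Sets in Real Geometry.* Springer, Berlin, 1996.

[Auvray *et al.*, 2006] Vincent Auvray, Pierre Geurts, and Louis Wehenkel. A semi-algebraic description of discrete Naive Bayes models with two hidden classes. In *International Symposium on Artificial Intelligence and Mathematics*, 2006.

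[Basu *et al.*, 1996] Saugata Basu, Richard Pollack, and Marie-Françoise Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43:1002–1045, 1996.

[Casarotti and Mella, 2023] Alex Casarotti and Massimiliano Mella. From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25, 2023. arXiv:1911.00780.

[Catalisano *et al.*, 2011] Maria Virginia Catalisano, Anthony V. Geramita, and Alessandro Gimigliano. Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *Journal of Algebraic Geometry*, 20:295–327, 2011.

[Cohen and Rothblum, 1993] Joel E. Cohen and Uriel G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications*, 190:149–168, 1993.

[Geiger *et al.*, 2001] Dan Geiger, David Heckerman, Henry King, and Christopher Meek. Stratified exponential families: Graphical models and model selection. *The Annals of Statistics*, 29:505–529, 2001.

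[Jamison, 1977] Robert E. Jamison. Covering finite fields with cosets of subspaces. *Journal of Combinatorial Theory, Series A*, 22:253–266, 1977.

[Kubjas *et al.*, 2015] Kaie Kubjas, Elina Robeva, and Bernd Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. *The Annals of Statistics*, 43:422–461, 2015.

[McCormack, 2025] Andrew McCormack. On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259, 2025.

[Mond *et al.*, 2003] David Mond, Jim Smith, and Duco van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proceedings of the Royal Society A*, 459:2821–2845, 2003.

[Montúfar, 2013] Guido Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49:23–39, 2013.

[Qi *et al.*, 2016] Yang Qi, Pierre Comon, and Lek-Heng Lim. Semialgebraic geometry of nonnegative tensor rank. arXiv:1601.05351, 2016.

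[Seigal and Montúfar, 2018] Anna Seigal and Guido Montúfar. Mixtures and products in two graphical models. *Journal of Algebraic Statistics*, 9, 2018. arXiv:1709.05276.

[Sturma *et al.*, 2024] Nils Sturma, Mathias Drton, and Dennis Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. *Journal of the Royal Statistical Society, Series B*, 86, 2024.

[Sumi *et al.*, 2018] Toshio Sumi, Mitsuhiro Miyazaki, and Toshio Sakata. Maximal and typical nonnegative ranks of nonnegative tensors. arXiv:1801.04086, 2018.
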